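# THE EXACT LIMIT OF ROW-BY-ROW MIMICKING IN RANDOM TRANSPORTATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

Karp, Motwani and Nisan solve transportation problems with i.i.d. capacities in $\{0,\dots,K\}$, of mean $1+\epsilon$, by mimicking a 0/1 matrix one row at a time. Their method needs an unspecified slack $D$ in each column sum. We determine the threshold for this slack over all row-by-row rules. Let $\zeta<1$ be the survival probability of the branching process whose offspring law is the capacity law, and keep this law fixed. If $(D+1)\zeta<1$, there is an $n\times n$ matrix on which every such rule, with high probability, leaves $\Omega(n)$ units of some row unshipped. If $(D+1)\zeta>1$, a linear time rule leaves $O(\log n)$.

When $\epsilon\to0$, under two growth conditions, the threshold is asymptotic to $\sigma^2/2\epsilon$, where $\sigma^2$ is the variance of a capacity. This is $\pi$ times the slack needed for a feasible flow to exist. We also find the best interval that any rule can achieve in the particle game behind the Interval Theorem of Karp, Motwani and Nisan. The right endpoint is exact for large $n$, and the left endpoint is exact up to an additive constant.

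## 1. Introduction

The mimicking method of Karp, Motwani and Nisan [KMN] solves a problem with random data by imitating a solution of the averaged problem. Its main application is their Directed Transportation Theorem. There the averaged solution is a 0/1 matrix, which is imitated row by row. Columns that meet small capacities fall behind, so other columns must be allowed to run ahead. The theorem pays for this with a hypothesis: the supplies and demands must remain realizable after a constant $D+1$ is subtracted from each of them.

This paper asks how small $D$ can be. We prove a lower bound that holds for every way of imitating the rows in sequence, and we give a rule that meets it. We then show that the bound comes from committing to rows in sequence, since feasible flows exist well below it.

The remainder of this section gives the definitions and the results. In §2 we collect facts about branching processes and describe our rule. The threshold is proved in §3. In §4 we let $K$ and $\epsilon$ vary with $n$, a direction proposed in [KMN, §5]. The Interval Theorem is treated in §5, and §6 lists what remains open.

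### 1.1. Problem definitions

There are $n$ sources (rows) and $n$ sinks (columns). The capacities $c_{ij}$ are independent copies of a variable $c\in\{0,\dots,K\}$ with mean $1+\epsilon>1$ and variance $\sigma^2$. We assume $\mathrm{Prob}[c=0]>0$, since otherwise every 0/1 matrix is already a flow.

*Realizability.* Let $M$ be an $n\times n$ 0/1 matrix with row sums $r_i$ and column sums $s_j$. Supplies and demands of the form $a_i=r_i+D$, $b_j=s_j+D$ are called *$D$-realizable*. They are *feasible* if some matrix $x$ with $0\le x_{ij}\le c_{ij}$ has them as its row and column sums. Throughout, $D$ is a nonnegative integer.

*Mimics.* A *mimic of $M$ with slack $D$* is a real matrix $x$ such that
$$0\le x_{ij}\le c_{ij},\qquad \sum_j x_{ij}\le r_i,\qquad \sum_i x_{ij}\le s_j+D.$$
The *shortfall* of row $i$ is $u_i=r_i-\sum_jx_{ij}$.

*Rules.* A *row-by-row rule* knows $M$ and the law of $c$. It produces a mimic, fixing row $i$ after seeing only the capacities in rows $1,\dots,i$. It may use randomization and unlimited computation, and only its final column sums are constrained. A rule has *lookahead* $h$ if it also sees rows $i+1,\dots,i+h$.

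Steps (3) and (5) of the Directed Transportation Algorithm of [KMN] form a row-by-row rule, with shortfalls $O(\log n)$ with high probability. Small shortfalls are needed there because the Fine-Tuning Theorem, which completes the flow, accepts residual supplies only up to $n/\log n$.

*The branching process.* Put $f(z)=\mathrm{Exp}[z^c]$, and let $\rho$ be the root of $f(\rho)=\rho$ in $(0,1)$. This is the extinction probability of the Galton–Watson process with offspring variable $c$. We write
$$\zeta=1-\rho,\qquad \lambda=1-f'(\rho).$$
Both numbers lie in $(0,1)$.

### 1.2. Previous work and main results

Hassin and Zemel [HZ] gave sufficient conditions for the feasibility of random transportation problems, together with a linear time algorithm. The theorem of [KMN] allows any $(D+1)$-realizable pair, for fixed $K$ and $\epsilon$ and a sufficiently large constant $D$. That constant comes from their Interval Theorem, which confines a system of $n$ particles to an interval $[-C\log n,D]$. We know of no earlier lower bounds that determine these constants.

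Two later lines of work are related. In Alaei's magician problem [Al], a single budget is spent online, with priority given to the histories that have spent least. Jiang, Ma and Zhang [JMZ] found the optimal guarantee for that problem. Its offline counterpart is the correlation gap of Yan [Ya], which is about $1-1/\sqrt{2\pi k}$ for a budget of $k$. Our rule applies the same priority to columns, and the Gaussian constant in §4 has the same origin as Yan's. Those results give multiplicative guarantees for one budget, whereas we need additive guarantees for all rows and columns of an arbitrary matrix.

The particle system resembles the variable-processor cup game of Kuszmaul and Westover [KW]. Kuszmaul and Narayanan [KN] proved that greedy emptying is optimal in that game, and that resource augmentation $\epsilon$ gives backlog $O(\epsilon^{-1}\log n)$. Their augmentation lets more be removed than is added, while here the two totals are equal.

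Our results are the following.

1. For a fixed capacity law, row-by-row mimicking of every matrix with shortfalls $o(n)$ is possible if $D+1>1/\zeta$ and impossible if $D+1<1/\zeta$ (Theorem 3.1). In the first case the Directed Transportation Theorem holds with this $D$ (Theorem 3.2). For example, take $c\in\{0,2\}$ with mean $1.1$. Then $1/\zeta=5.5$, so the least workable slack is $D=5$.

2. Suppose $K\epsilon/\sigma^2\to0$ and $n\epsilon^2/(K\ln n)\to\infty$. Row-by-row rules need slack asymptotic to $\sigma^2/2\epsilon$ to keep shortfalls $o(\epsilon n)$, even with lookahead $o(\sigma^2/\epsilon^2)$. The threshold for feasibility of all $D$-realizable pairs is only $\sigma^2/2\pi\epsilon$ (Theorem 4.1).

3. In the particle game with fixed parameters and large $n$, the best interval is $[-\log_{1/\rho}n+O(1),\ \lceil\rho/(1-\rho)\rceil]$, where $\rho$ belongs to a two-point law (Theorem 5.1). For the particular process of [KMN] we prove a separate lower bound, which is tight when $K=2$ (Theorem 5.2). In their basic process, the greatest reachable depth is $\log_\varphi n+O(1)$, where $\varphi$ is the golden ratio.

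The left moments and the fictitious flow used below are ideas from [KMN]. The lower bound in §3 reads each column backwards in time, as in Lindley's treatment of the single-server queue [Li].

## 2. Preliminaries

### 2.1. Branching processes and random walks

Consider a walk from $0$ with independent steps distributed as $1-c$. For an integer $v\ge1$, let $\tau_v$ be the time at which it first reaches $v$. The walk rises by at most one per step, and $\tau_v$ is distributed as the total size of $v$ independent Galton–Watson trees. A tree conditioned on extinction has mean offspring $f'(\rho)$ (see [AN]). Therefore
$$\mathrm{Prob}[\tau_v<\infty]=\rho^v,\qquad \mathrm{Exp}[\tau_v;\ \tau_v<\infty]=v\rho^v/\lambda .$$
For every integer $k\ge1$ it follows that
$$\mathrm{Prob}[\tau_v>k]\le 1-\rho^v+\frac{v}{\lambda(k+1)},\qquad \mathrm{Exp}[\min(\tau_1,k)]\le \zeta k+\frac1\lambda. \tag{1}$$

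We also use the polynomial
$$g(z)=\frac{1-f(z)}{1-z}=\sum_{m=0}^{K-1}\mathrm{Prob}[c>m]\,z^m .$$
It is increasing and convex on $[0,1]$, and
$$g(\rho)=1,\qquad g(1)=1+\epsilon,\qquad g'(\rho)=\lambda/\zeta. \tag{2}$$

### 2.2. A leveling algorithm

Place $n$ particles at the origin and fix an integer $B\ge0$. In each round we are given a set $R$ of particles and nonnegative integer capacities $c_1,\dots,c_n$. A particle that receives a *unit* moves one place to the right.

**The Leveling Algorithm (one round).**

*Step (1).* Move each particle of $R$ one place to the left. Call the resulting positions $q_1,\dots,q_n$.

*Step (2).* Hand out $(|R|-B)^+$ *real* units, one at a time. Each goes to a leftmost particle among those $j$ that have received fewer than $c_j$ units in this round.

*Step (3).* Hand out $\min(|R|,B)$ *fictitious* units, one at a time. Each goes to a leftmost particle, regardless of capacity.

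Between rounds the positions $P_j$ sum to zero. The *left moment* at an integer $l$ is
$$F(l)=\sum_j(l-P_j)^+=nl+\sum_j(P_j-l)^+. \tag{3}$$

**LEMMA 2.1 (Leveling Lemma).** *Let $D\ge1$, and let $z>0$ satisfy $(D-1)/D\le z\le D/(D+1)$. Let $c'\in\{0,\dots,K\}$ be a random variable with $\mathrm{Exp}[z^{c'}]=z$. Suppose that in every round and for every integer $l$,*
$$\sum_j\min\big(c_j,(l-q_j)^+\big)\ \ge\ \sum_j\mathrm{Exp}\big[\min\big(c',(l-q_j)^+\big)\big]-B, \tag{4}$$
*where the expectation is over $c'$ alone. Then every round can be completed, and after each round all particles lie in $[D-1-\log_{1/z}(nD),\ D]$.*

PROOF. Jensen's inequality gives $\mathrm{Exp}[c']\ge1$. Taking $l$ large in (4), we get $\sum_jc_j\ge n-B$. So Step (2) can be completed.

We prove by induction on the rounds that
$$F(l)\le nDz^{D-l}\qquad\text{for all } l\le D. \tag{5}$$
This suffices. By (3), the case $l=D$ says that no particle is to the right of $D$. A particle at $p<D$ gives $1\le F(p+1)\le nDz^{D-p-1}$, which is the other bound.

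Initially $F(l)=nl^+$. For $1\le l\le D$ we have $l/D=\prod_{m=l+1}^D(m-1)/m\le z^{D-l}$, so (5) holds.

Suppose (5) holds before a round. Then $F(D+1)=n(D+1)\le nD/z$, so the inequality also holds at $l=D+1$. Fix $l\le D$. Call a unit *wasted* if its recipient is already at a position $\ge l$. Every other unit lowers the moment at $l$ by one.

*Case 1* [no unit is wasted]. Step (1) raises the moment by at most $|R|$, and the $|R|$ units lower it by $|R|$. So it does not increase.

*Case 2* [a fictitious unit is wasted]. No particle is to the left of $l$, so the new moment is zero.

*Case 3* [a real unit is wasted, but no fictitious unit is]. After Step (2), every particle $j$ to the left of $l$ has received $c_j$ units. By (4) and $q_j\ge P_j-1$, the moment at that point is at most
$$\sum_j(l-q_j-c_j)^+\le \mathrm{Exp}[F(l+1-c')]+B\le nDz^{D-l-1}\mathrm{Exp}[z^{c'}]+B=nDz^{D-l}+B.$$
Since there was a real unit, there are exactly $B$ fictitious ones. They lower the moment by $B$. □

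## 3. The threshold for row-by-row mimicking

**THEOREM 3.1 (Mimicking Threshold Theorem).** *Let $\delta>0$.*

(a) *Suppose $(D+1)\zeta=1-\delta$ and $n\ge2/(\delta\lambda\zeta)$. There is a matrix $M$ on which every row-by-row rule with slack $D$ has*
$$\max_i\mathrm{Exp}[u_i]\ge\delta^2\lambda n/6 .$$
*If $D$ and the law of $c$ are fixed, then also $\max_iu_i\ge\delta^2\lambda n/12$ with probability $1-e^{-\Omega(n)}$.*

(b) *Suppose $(D+1)\zeta=1+\delta$, and put*
$$B=\Big\lceil K\Big(1+\frac{1+\delta}{\delta\lambda}\Big)\ln(Kn^2)\Big\rceil .$$
*There is a row-by-row rule that computes an integral mimic with slack $D$ in time $O(n(n+D))$. For every $M$, with probability at least $1-n^{-2}$, all its shortfalls are at most $B$.*

### 3.1. The lower bound

If every row is shipped in full, the average column always has $D$ units of room. With probability close to $\rho$, a column ends with a stretch of rows whose total capacity is one less than its length. The rule cannot foresee this, so such a column enters the stretch with average room $D$ and leaves it with average room at least $D+1$. The other columns end with nonnegative room, which suggests $D\ge\rho(D+1)$. The next lemma makes this precise and allows for shortfalls and lookahead.

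**LEMMA 3.1.** *Let $k,v\ge1$, $h\ge0$ and $N=k+h\le n$. Let $M$ have ones in its first $N$ rows and zeros elsewhere. Take any rule with slack $D$ and lookahead $h$, and put $u=\max_i\mathrm{Exp}[u_i]/n$. Then*
$$u\,\big(h+\mathrm{Exp}[\min(\tau_v,k)]\big)\ \ge\ (v-\epsilon h)\,\mathrm{Prob}[\tau_v\le k]-D\,\mathrm{Prob}[\tau_v>k]. \tag{6}$$

PROOF. For $0\le t\le N$, the room in column $j$ is $Q_j(t)=D+t-\sum_{i\le t}x_{ij}$. It may be negative at intermediate times, but
$$Q_j(N)\ge0,\qquad Q_j(t)\ge Q_j(t-1)+1-c_{tj}.$$
Put
$$\bar Q(t)=\frac1n\sum_j\mathrm{Exp}[Q_j(t)]=D+\frac1n\sum_{i\le t}\mathrm{Exp}[u_i].$$

Read column $j$ backwards from row $N$. For $1\le m\le k$, let $E_{jm}$ be the event that $m$ is the least number with $\sum_{i=N-m+1}^N(1-c_{ij})=v$. For fixed $j$ these events are disjoint, and $E_{jm}$ has probability $\pi_m=\mathrm{Prob}[\tau_v=m]$. On $E_{jm}$,
$$Q_j(N)\ \ge\ Q_j(k-m)+\sum_{i=k-m+1}^{N-m}(1-c_{ij})+v. \tag{7}$$

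The rule fixes its first $k-m$ rows after seeing at most $k-m+h=N-m$ rows. So the right side of (7) depends only on rows $1,\dots,N-m$ and on the rule's random choices. It is therefore independent of $E_{jm}$. Outside the events $E_{jm}$ we use $Q_j(N)\ge0$. Taking expectations and averaging over $j$ gives
$$\bar Q(N)\ \ge\ \sum_{m=1}^k\pi_m\big(\bar Q(k-m)-\epsilon h+v\big). \tag{8}$$
Since $\bar Q(k-m)\ge\bar Q(N)-(m+h)u$, we obtain
$$\mathrm{Prob}[\tau_v>k]\,\bar Q(N)+u\sum_{m=1}^k(m+h)\pi_m\ \ge\ (v-\epsilon h)\,\mathrm{Prob}[\tau_v\le k].$$
Substituting $\bar Q(N)\le D+(k+h)u$ gives (6). □

PROOF [Theorem 3.1(a)]. Take $h=0$, $v=1$ and $k=\lfloor2/(\delta\lambda\zeta)\rfloor$. By (1),
$$\mathrm{Prob}[\tau_1>k]\le\zeta(1+\delta/2),\qquad \mathrm{Exp}[\min(\tau_1,k)]\le3/(\delta\lambda).$$
The right side of (6) equals $1-(D+1)\mathrm{Prob}[\tau_1>k]$, which is at least $1-(1-\delta)(1+\delta/2)\ge\delta/2$. Hence $u\ge\delta^2\lambda/6$.

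Now fix $D$ and the law of $c$, so that $k$ and all $|Q_j(t)|$ are bounded. Condition on the first $k-m$ rows and on the rule's random choices. The numbers $Q_j(k-m)$ are then fixed, and $E_{1m},\dots,E_{nm}$ are independent. By Hoeffding's inequality, with probability $1-e^{-\Omega(n)}$,
$$\frac1n\sum_j(\mathbf 1_{E_{jm}}-\pi_m)\big(Q_j(k-m)+1\big)\ge-\frac{\delta}{4k}\qquad\text{for all }m\le k.$$
On this event, (8) holds for the actual averages $n^{-1}\sum_jQ_j(t)$, with an error of at most $\delta/4$. The remaining steps apply with $u=\max_iu_i/n$ and give $u\ge\delta^2\lambda/12$. □

Part (a) also holds for rules that choose adaptively which row to read next. The zero rows carry no flow, and the other $k$ rows can be numbered in the order in which they are read.

### 3.2. Analysis of the Leveling Algorithm

PROOF [Theorem 3.1(b)]. Let the particles be the columns. In round $i$, run the Leveling Algorithm with $R=\{j:M_{ij}=1\}$ and capacities $c_{ij}$. Let $x_{ij}$ be the number of real units given to $j$. If a unit cannot be placed, or would move a particle beyond $D$, stop and ship nothing more.

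The output is always a mimic with slack $D$. If the rule never stops, every shortfall is at most $B$. All positions lie in $[-n,D]$, so with one bucket per position a round takes time $O(n+D)$.

It remains to check the hypotheses of Lemma 2.1. We have $D\ge1$ because $\zeta<1$. Put $z=D/(D+1)$, so that $z-\rho=\zeta\delta/(1+\delta)$. By (2) and convexity, $g(z)\ge1+\lambda\delta/(1+\delta)$. Put $\eta=1-1/g(z)$. Then
$$1/\eta\le1+(1+\delta)/(\delta\lambda).$$
Let $c'$ be $0$ with probability $\eta$, and a copy of $c$ otherwise. Then $\mathrm{Exp}[z^{c'}]=1-(1-f(z))/g(z)=z$.

Condition on the earlier rows, which determine the $q_j$. The left side of (4) is a sum of independent variables in $[0,K]$. If its mean is $m$, the right side is $(1-\eta)m-B$. There is nothing to prove if $m=0$. Otherwise the Chernoff bound shows that (4) fails with probability at most
$$\exp\Big(-\frac{(\eta m+B)^2}{2Km}\Big)\le e^{-2\eta B/K}\le(Kn^2)^{-2}.$$
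Condition (4) depends on $l$ only through the vector with entries $\min(K,(l-q_j)^+)$. This vector is monotone in $l$, so it takes at most $Kn$ nonzero values. A union bound over these values and the $n$ rows completes the proof. □

### 3.3. Application to the directed transportation problem

**THEOREM 3.2.** *Fix the law of $c$ and an integer $D$ with $(D+1)\zeta>1$. For each $(D+1)$-realizable pair, a feasible flow can be found in time $O(n^2)$ with probability $1-O(n^{-2})$.*

PROOF. We follow the outline of [KMN, §4.3]. Our last stage uses only properties of the reserved edges that hold for all residual supplies at once.

Compute the matrix $M$ in linear time [KMN, §2.1]. Reserve each edge independently with probability $\gamma$, and treat reserved edges as having capacity zero. The hypothesis says that $f(z)<z$ at $z=D/(D+1)$. This remains true after the reservation if $\gamma$ is a small positive constant.

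Apply Theorem 3.1(b) once by rows and once by columns, with $B=O(\log n)$. Combine the two matrices by the Generalized Mendelsohn–Dulmage Theorem [KMN, Theorem 4.4]. In linear time it gives an integral matrix, bounded by their entrywise maximum, with row sums in $[r_i-B,r_i+D]$ and column sums in $[s_j-B,s_j+D]$. All residual supplies and demands now lie in $[1,U]$, where $U=B+D+1$.

The reserved edges of positive capacity form a random bipartite graph $H$ of constant density $p$. Let $m=\lceil C\ln n\rceil$ for a large constant $C$. By the Chernoff and union bounds, with probability $1-O(n^{-2})$ all degrees in $H$ are at least $pn/2$, and any $m$ rows and $m$ columns span more than $mU$ edges. We use each edge of $H$ for at most one unit. Any $m$ rows and $m$ columns are then always joined by an unused edge.

First use edges of $H$ greedily. When this stops, one side has fewer than $m$ unsatisfied vertices, so fewer than $mU$ units remain. Take an unsatisfied row $i$ and an unsatisfied column $j$. Row $i$ has $\Omega(n)$ unused edges to satisfied columns, and each such column has a used edge. So $i$ reaches $\Omega(n/U)\ge m$ rows by alternating paths of length two. Likewise $m$ columns reach $j$. An unused edge between the two groups gives an augmenting path, which is found in time $O(n)$. There are $O(\log^2n)$ augmentations. □

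## 4. Vanishing spare capacity

In this section the law of $c$ depends on $n$, and we assume
$$K\epsilon/\sigma^2\to0,\qquad n\epsilon^2/(K\ln n)\to\infty. \tag{9}$$
For $c\in\{0,K\}$ this means $\sqrt{K\ln n/n}\ll\epsilon\ll1$, and $K$ may grow with $n$. Put $A=\sigma^2/\epsilon$ and $L=\sigma^2/\epsilon^2$.

**THEOREM 4.1 (Gap Theorem).** *Assume (9), and let $D/A\to d$, where $0<d<\infty$.*

(a) *If $d>1/2$, there is a row-by-row rule with slack $D$ whose shortfalls, for every $M$, are all $O(K\epsilon^{-1}\log n)=o(\epsilon n)$ with probability at least $1-n^{-2}$.*

(b) *If $d<1/2$ and $h=o(L)$, there is a matrix $M$ on which every rule with slack $D$ and lookahead $h$ has $\max_i\mathrm{Exp}[u_i]=\Omega(\epsilon n)$.*

(c) *If $d>1/2\pi$, then with probability $1-o(1)$ all $D$-realizable pairs are feasible simultaneously.*

(d) *If $d<1/2\pi$, there is a $D$-realizable pair, chosen before the capacities, that is infeasible with probability $1-o(1)$.*

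### 4.1. The mimicking threshold

**LEMMA 4.1.** *Under (9) we have $\epsilon\to0$, $K/A\to0$, $L\to\infty$ and $n/(L\ln n)\to\infty$. Moreover $\zeta\sim2/A$ and $\lambda\sim\epsilon$.*

PROOF. The first four statements follow from (9) and $\sigma^2\le K(1+\epsilon)$. Next,
$$g'(1)=\tfrac12\mathrm{Exp}[c(c-1)]=\tfrac12(\sigma^2+\epsilon+\epsilon^2)\sim\sigma^2/2 .$$
Since $z^Kg'(1)\le g'(z)\le g'(1)$, we have $g'\sim\sigma^2/2$ uniformly on $[1-3/A,1]$. Thus $g$ increases by $(3/2+o(1))\epsilon$ across this interval. By (2), the interval contains $\rho$, and $\zeta\sim2\epsilon/\sigma^2$. Finally $\lambda=\zeta g'(\rho)\sim\epsilon$. □

PROOF [Theorem 4.1(a), (b)]. We have $(D+1)\zeta\to2d$, so (a) follows from Theorem 3.1(b).

For (b), note that $\alpha/(e^{2\alpha}-1)\to1/2$ as $\alpha\to0$. Fix $\alpha>0$ with $\alpha e^{-2\alpha}>d(1-e^{-2\alpha})$. Apply Lemma 3.1 with $v=\lceil\alpha A\rceil$ and $k=\lceil CL\rceil$, where $C$ is a constant. Then $k+h\le n$ for large $n$, and $\epsilon h=o(A)$. By (1) and Lemma 4.1,
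$$\mathrm{Prob}[\tau_v>k]\le1-e^{-2\alpha}+\alpha/C+o(1).$$
So the right side of (6) is at least
$$A\big(\alpha e^{-2\alpha}-d(1-e^{-2\alpha})-(\alpha+d)\alpha/C-o(1)\big),$$
which is $\Omega(A)$ when $C$ is large. The left side is $O(uL)$. Hence $u=\Omega(A/L)=\Omega(\epsilon)$. □

### 4.2. The feasibility threshold

Let $Z$ be a standard normal variable. For $t>0$ put $G(t,d)=\mathrm{Exp}[\min(t+\sqrt t\,Z,\ d)]$.

**LEMMA 4.2.** *If $d>1/2\pi$, then $G(t,d)>0$ for all $t>0$. If $d<1/2\pi$, then $G(1/2\pi,d)<0$.*

PROOF. Put $\psi(y)=\mathrm{Exp}[(Z-y)^+]$. Then $G(t,d)=t-\sqrt t\,\psi(y)$, where $y=(d-t)/\sqrt t$. For each $t$, the function $G(t,\cdot)$ is strictly increasing and has one zero. At this zero $\sqrt t=\psi(y)$, and so
$$d=t+y\sqrt t=\psi(y)(\psi(y)+y)=\psi(y)\psi(-y).$$
The function $\psi$ comes from the normal density by taking tail integrals twice, so it is log-concave [Pr]. Hence $\psi(y)\psi(-y)\le\psi(0)^2=1/2\pi$. For $t=1/2\pi$ the zero is at $y=0$, that is, at $d=1/2\pi$. □

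Let $V_k$ be the sum of $k$ independent copies of $(c-1)/A$. Its mean and variance both equal $t=k/L$. Put $d_n=D/A$ and $U_k=\min(V_k,d_n)$. The centered summands are bounded by $K/A=o(1)$. Expanding the exponential, we get for large $n$ and all $k$
$$\mathrm{Exp}[e^{-V_k}]\le e^{-t/3},\qquad \mathrm{Exp}[e^{-2V_k}]\le e^{t}. \tag{10}$$
The Lindeberg central limit theorem and the bound on second moments give
$$\mathrm{Exp}[U_k]=G(t,d)+o(1), \tag{11}$$
uniformly for $t$ in compact subsets of $(0,\infty)$.

**LEMMA 4.3.** *Let $d>1/2\pi$. There is $\kappa>0$ such that, for large $n$ and every $k\ge1$, some $\xi\in(0,1]$ satisfies $\mathrm{Exp}[e^{-\xi U_k}]\le e^{-\kappa\min(t,1)}$.*

PROOF. We use a small constant $t_0$ and a large constant $t_1$.

*Case 1* [$t\le t_0$]. The fourth central moment of $V_k$ is at most $3t^2+t(K/A)^2$. So $\mathrm{Prob}[V_k>d_n]\le t/12$ when $t_0$ is small and $n$ is large. By (10), $\mathrm{Exp}[e^{-U_k}]\le e^{-t/3}+t/12\le1-t/6$.

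*Case 2* [$t\ge t_1$]. Here $\mathrm{Exp}[e^{-U_k}]\le e^{-d_n}+e^{-t/3}$. This is at most a constant less than $1$ when $t_1$ is large.

*Case 3* [$t_0<t<t_1$]. By (11) and Lemma 4.2, $\mathrm{Exp}[U_k]$ is at least a positive constant. For $y\le d_n$ and $0<\xi\le1$,
$$e^{-\xi y}\le1-\xi y+\xi^2(d_n^2+e^{-2y}).$$
Also $\mathrm{Exp}[e^{-2U_k}]\le1+e^{t_1}$ by (10). A small constant $\xi$ therefore works. □

PROOF [Theorem 4.1(c), (d)]. For a set $X$ of rows and a set $Y$ of columns, put $W(X,Y)=\sum_{i\in X,j\in Y}(c_{ij}-1)$. By Gale's theorem [Ga], a pair with equal totals is feasible if and only if, for all $X$ and $Y$,
$$\sum_{i\in X,j\in Y}c_{ij}\ge\sum_{i\in X}a_i-\sum_{j\notin Y}b_j .$$
For a $D$-realizable pair the right side is at most $|X||Y|+D(|X|+|Y|-n)$. To prove (c) it thus suffices to show that, with probability $1-o(1)$,
$$W(X,Y)+D(n-|X|-|Y|)\ge0\qquad\text{for all }X,Y. \tag{12}$$

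This is clear if either set is empty. Fix $X$ with $|X|=k\ge1$. If (12) fails for some $Y$, then $\sum_j\min(W(X,\{j\}),D)<Dk$. After division by $A$, the left side is a sum of $n$ independent copies of $U_k$. By Lemma 4.3 and Markov's inequality, this event has probability at most
$$\exp\big(d_nk-\kappa n\min(k/L,1)\big).$$
The sets with $k\le L$ contribute at most $\sum_{k\ge1}(ne^{d_n-\kappa n/L})^k=o(1)$. For a small constant $\alpha$, the sets with $L<k\le\alpha n$ contribute at most $(e/\alpha)^{\alpha n}e^{d_n\alpha n-\kappa n}=o(1)$. The case $|Y|\le\alpha n$ is symmetric.

If both sets have more than $\alpha n$ elements, failure of (12) implies $W(X,Y)<Dn$. By (10) this has probability at most $\exp(d_nn-\alpha^2n^2/3L)$. There are at most $4^n$ pairs and $n/L\to\infty$, so (c) follows.

For (d), let $M$ have $k=\lfloor L/2\pi\rfloor$ rows of ones, forming the set $X$, and zeros elsewhere. These rows must ship at least $kn$ units, and each column accepts $k+D$. So feasibility requires $\sum_j\min(W(X,\{j\}),D)\ge0$. By (11) and Lemma 4.2, the mean of $U_k$ tends to a negative constant. Its variance is bounded, so Chebyshev's inequality completes the proof. □

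## 5. The best constants in the Interval Theorem

Fix an integer $K\ge2$ and a number $0<\theta\le K-1$. Constants in this section may depend on both. The *interval game* starts with $n$ particles at the origin. In each round an adversary moves a set $R$ of particles one place to the left and numbers all particles from left to right. It then offers capacities $c_j\in\{0,\dots,K\}$ with
$$c_1+\dots+c_t\ge(1+\theta)t\qquad\text{for all }t\le n. \tag{13}$$
The player moves particle $j$ to the right by an integer $d_j\in[0,c_j]$, subject to $\sum_jd_j=|R|$.

The process of [KMN, §4.1] arises when the player exhausts the capacities in order from the left. We call it the *saturating process*. Equivalently, the adversary picks any $d_j\in\{0,\dots,K\}$ with sum $|R|$ whose partial sums satisfy (13) before the last nonzero term.

### 5.1. Optimal play

Let $\theta<K-1$ and $p=(1+\theta)/K$. Let $c'$ be $K$ with probability $p$ and $0$ otherwise. Here $\rho$ is the extinction probability for $c'$, so $\rho=1-p+p\rho^K$.

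**THEOREM 5.1 (Sharp Interval Theorem).** *Let $D=\lceil\rho/(1-\rho)\rceil$. The Leveling Algorithm with $B=0$ keeps all particles in $[D-1-\log_{1/\rho}(nD),\ D]$ at the end of every round. For large $n$, against any player, the adversary can force some particle to end a round at $D$ or beyond, and some particle to end a round at $-\log_{1/\rho}n+O(1)$ or below.*

PROOF. Fix $l$ and put $w_j=\min(K,(l-q_j)^+)$. This sequence is nonincreasing. Summation by parts and (13) give
$$\sum_j\min(c_j,w_j)\ge\frac1K\sum_jc_jw_j\ge p\sum_jw_j .$$
This is (4) with $B=0$. The choice of $D$ gives $(D-1)/D<\rho\le D/(D+1)$, so Lemma 2.1 applies with $z=\rho$.

For the lower bounds, the adversary always moves all the particles and offers $c_j=K(\lceil pj\rceil-\lceil p(j-1)\rceil)$. The partial sums of $c_j/K-p$ lie in $[0,1)$. So (13) holds, and summation by parts gives $\sum_j\min(c_j,w_j)\le p\sum_jw_j+K$. Let $F_t$ be the moment after $t$ rounds. Whatever the player does,
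$$F_{t+1}(l)\ge F_t(l+1)-p\sum_jw_j-K=\mathrm{Exp}[F_t(l+1-c')]-K .$$
Fix a play of the game, and let $l_0,l_1,\dots$ be a walk with independent steps distributed as $1-c'$. By optional stopping, every stopping time $T\le k$ satisfies
$$F_k(l_0)\ge\mathrm{Exp}[F_{k-T}(l_T)]-K\,\mathrm{Exp}[T]. \tag{14}$$

*The right endpoint.* Start at $D-1$, and stop on reaching $D$ or at time $k$. If no particle is beyond $D-1$ after round $k$, then (3) and (14) give
$$n(D-1)\ge nD\,\mathrm{Prob}[\tau_1\le k]-Kk.$$
Since $D\rho>D-1$, this is false for a suitable constant $k$ and all large $n$.

*The left endpoint.* Suppose no round ends with a particle below $-y$, where $y\ge0$ is an integer. Start at $-y$, and let $T$ be the first positive time at which the walk is at $1$ or at a point $\le-y$. The drift is $-\theta$, and up to time $T$ the walk is never more than $K-1$ below its start. So $\mathrm{Exp}[T]\le(K-1)/\theta$ by Wald's identity.

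The first step is upward with probability $1-p$. From there the walk reaches $1$ with probability $\rho^y$. The probability that it does so only after visiting a point $\le-y$ is at most $\rho^{y+1}$. Hence $\mathrm{Prob}[l_T=1]\ge(1-p)(1-\rho)\rho^y$.

Apply (14) to $\min(T,k)$, use $F_k(-y)=0$ and $F_t(1)\ge n$, and let $k\to\infty$. This gives
$$n(1-p)(1-\rho)\rho^y\le K(K-1)/\theta,$$
so $y\ge\log_{1/\rho}n-O(1)$. □

### 5.2. The saturating process

**THEOREM 5.2.** *Let $0<\theta\le K-1$, and let $\beta>1$ satisfy $\beta^K=\beta+\theta$. In the saturating process the adversary can bring a particle to $-\log_\beta n+O(1)$ or below. If $K=2$, no particle can go below $-\log_\beta n-O(1)$.*

As $\theta\to0$ with $K$ fixed, $\ln\beta\sim\theta/(K-1)$, while $\ln(1/\rho)\sim2\theta/(K-1)$. In this limit, saturating at least doubles the coefficient of $\ln n$. For $K=2$ and $\theta=1$, the number $\beta$ is the golden ratio. The moves below then use only sets of even size, so the theorem also settles the basic process with which [KMN, §4.1] begins.

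PROOF. *Lower bound.* We repeat one kind of spreading move until it is no longer available, as in the stone game of [KN]. Let $N(l)$ be the number of particles at positions $\le l$. Suppose that for some $l$, with $m=N(l-K)$, the interval $[l-K+2,l]$ holds at least $\lceil\theta m\rceil+K$ particles. Let $R$ consist of exactly that many of them, together with the $m$ leftmost particles. Choose
$$d_j=\lceil(1+\theta)j\rceil-\lceil(1+\theta)(j-1)\rceil\quad(j\le m),\qquad d_{m+1}=K,$$
and let all other $d_j$ be zero. This is a legal round.

After the leftward step, particle $m+1$ lies in $[l-K+1,l-1]$, so it lands beyond $l$. No particle already beyond $l$ moves. The list of positions, sorted in decreasing order, therefore increases lexicographically.

Repeat such rounds as long as possible. If they never end, infinitely many states occur. Since the positions sum to zero, they are then unbounded below and we are done. Otherwise we reach a state in which
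$$N(l)\le N(l-K+1)+\theta N(l-K)+K\qquad\text{for all }l.$$
Let $-y$ be its leftmost position. Induction on $l$ gives $N(l)+K/\theta\le(K/\theta)\beta^{l+y+K}$ for all $l\ge-y-K$. Hence
$$n\le F(1)=\sum_{l\le0}N(l)=O(\beta^y).$$

*Upper bound for $K=2$.* We derive the inequality of Case II in [KMN, Lemma 4.1] in the form needed here. Fix $l$ and a round, and let $F'$ be the moment after it. Let $s$ be the number of particles of $R$ that start at positions $\le l$. The leftward step raises $F(l)$ by $s$. After this step, suppose that $m$ particles lie at positions $\le l-2$, and that they move a total distance $v$. If $v=|R|$, then $F'(l)\le F(l)$.

Otherwise $v\ge(1+\theta)m$. At least $s$ particles lie at positions $\le l-1$. Their total movement $v'$ is either $|R|$ or at least $(1+\theta)s$, so $v'\ge s$. The rightward step lowers the moment by at least $v+(v'-v)/2$. Thus
$$F'(l)\le F(l)+\tfrac12\big(s-(1+\theta)m\big).$$
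A particle contributes at most $1$ to $s-(1+\theta)m$ if it starts at $l$, at most $-\theta$ if it starts at or below $l-2$, and at most $0$ otherwise. There are $F(l+1)-2F(l)+F(l-1)$ particles of the first kind and $F(l-1)-F(l-2)$ of the second. In both cases, therefore,
$$F'(l)\le\max\Big\{F(l),\ \tfrac12F(l+1)+\tfrac{1-\theta}2F(l-1)+\tfrac\theta2F(l-2)\Big\}.$$
Since $\beta^2=\beta+\theta$, we have $\beta+(1-\theta)\beta^{-1}+\theta\beta^{-2}=2$. So the bound $F(l)\le Cn\beta^l$, for all $l$, is preserved. It holds initially with $C=\max_{l\ge1}l\beta^{-l}$. A particle at $-y$ gives $1\le F(1-y)\le Cn\beta^{1-y}$, so $y\le\log_\beta n+O(1)$. □

## 6. Further work

*The boundary case.* Theorem 3.1 does not decide the case $(D+1)\zeta=1$. It would be interesting to know the order of the least possible shortfall there.

*Longer lookahead.* Lookahead $o(\sigma^2/\epsilon^2)$ leaves the constant at $1/2$, while full knowledge of the capacities lowers it to $1/2\pi$. We do not know how the constant depends on $t$ when the lookahead is $t\sigma^2/\epsilon^2$.

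*Linear time.* Theorem 4.1(c) is an existence result, and Theorem 3.2 is proved only for a fixed capacity law. We have not analyzed a fine-tuning stage under (9).

*The saturating process.* For $K\ge3$ we have not determined the greatest depth that this process can reach.
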